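\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\bid}{\pi^{\mathrm{bid}}}

\title{How to Rent GPUs on a Budget\\ When Prices Change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How to Rent GPUs on a Budget When Prices Change}
\authorrunning{}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A user rents GPUs for a stream of parallelizable jobs that can be paused and
resized for free. The price follows an arbitrary positive, piecewise constant
path, which the user can neither foresee nor influence. The arrival rate of
each job type is observed and stays in a known band of ratio $\kappa$, where
$\kappa=1$ for stationary arrivals that are independent of prices. Given a
time-average budget $b$ and a mean response time $\tau$ that some offline policy
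achieves, we construct an online policy with budget $(1+\varepsilon)b$ and mean
response time at most $202\kappa(1+1/\varepsilon)\tau$, in expectation over the
jobs. The policy knows the speedup functions and size distributions, but not
the job sizes. The bound does not depend on the range or the dynamics of the
price. For $\varepsilon\le 1/64$, we show that the order $\kappa/\varepsilon$ is
the best possible.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Training jobs run faster on more GPUs, but with diminishing returns, so a user
who rents GPUs must trade response time against money. Li, Berg, Mukhopadhyay
and Harchol-Balter~\cite{rent} resolved this tradeoff when a GPU-hour has a
fixed price. Under a time-average budget, it is optimal to start each job at
once on a number of GPUs that depends only on its type. This online rule
matches the best offline policy, so foresight and knowledge of job sizes have no
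value. The result now underlies a cloud scheduler~\cite{boa} and asymptotically
optimal policies for fixed clusters~\cite{meanfield}.

None of this work lets the price move, and~\cite{boa} explicitly sets spot
instances aside. On a spot market the price changes, and GPUs are sometimes
unavailable. It can then pay to keep a job waiting. An offline policy knows
whether the wait will be rewarded, and it knows which jobs are large enough to
be worth delaying. An online policy knows neither.

Existing approaches to changing prices restrict the prices or the benchmark.
One approach considers a single task with a
deadline~\cite{elyaniv,cantbelate,bhuyan2}, including a parallelizable job of
unknown size~\cite{lacs}. The competitive ratios there grow with the ratio of the
highest price to the lowest. Even for one purchase at independent prices with
known distributions, there is no universal constant ratio~\cite{livanos}. A
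second approach fixes a stochastic model: Bhuyan et al.~\cite{bhuyan1} minimize
cost under a mean delay constraint when there are two prices and spot instances
arrive as a renewal process. A third is Neely's drift-plus-penalty
method~\cite{neelybook,neelyuniversal}. It handles arbitrary sample paths, but it
compares with policies of bounded lookahead, up to an additive error that grows
with the lookahead.

\medskip
\noindent\textbf{The Problem.}
We ask how much of the equality between online and offline rental survives when
prices are arbitrary. Suppose that a policy which knows all future prices,
arrivals and sizes achieves mean response time $\tau$ on budget $b$. What mean
response time can an online policy guarantee on nearly the same budget?

\medskip
\noindent\textbf{Our Model.}
There are $M$ job types. A type-$i$ job is either paused or runs on
$k\in\mathcal K_i$ GPUs, where $\mathcal K_i\subseteq[1,\infty)$ is closed and
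nonempty. Both fractional and whole GPUs are therefore covered. On $k$ GPUs the
job completes work at rate $s_i(k)\ge0$, and $s_i(0)=0$. We assume that $s_i$ is
continuous on $\mathcal K_i$, and that $s_i(k)/k\to0$ as $k\to\infty$ if
$\mathcal K_i$ is unbounded. Concavity is not needed. Allocations can be changed
at any time, with no cost and no loss of work.

The \emph{environment} consists of a price path and an arrival rate path for
each type. It does not react to the user.
\begin{itemize}
\item The price $p(t)\in(0,\infty]$ of a GPU per unit time is piecewise
constant, with finitely many changes in any bounded interval. The value $\infty$
represents an outage. A paused job costs nothing.
\item The arrival rates are measurable and satisfy
$\ell_i\le\lambda_i(t)\le\kappa\ell_i$, for constants $\ell_i>0$ and
$\kappa\ge1$.
\end{itemize}
The environment is otherwise arbitrary. It may be fixed or random, and the rates
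may be correlated with the price.

Type-$i$ sizes are distributed as $X_i>0$, with $\E[X_i]<\infty$. Our only
assumption on the jobs concerns first moments. Given the environment, the
expected number of type-$i$ jobs with arrival time in a set $I$ and size in a
set $J$ is
\begin{equation}
\label{eq:arrivals}
\Prob(X_i\in J)\int_I\lambda_i(t)\,dt .
\end{equation}
For example, any stationary stream of jobs that is independent of the price
satisfies \eqref{eq:arrivals} with $\kappa=1$, however bursty or correlated it is.

An \emph{offline} policy knows everything in advance. An \emph{online} policy
knows $s_i$, $\ell_i$, $\kappa$ and the distribution of $X_i$. It observes prices,
arrival rates, arrivals with their types, and completions as they occur.

Let $Q(t)$ be the number of jobs in the system, which starts empty. For a policy
$\pi$, let $B_\pi(H)$ be the expected money spent by time $H$. Let
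$W_\pi(H)=\E\int_0^HQ(t)\,dt$ be the expected response time accumulated by all
jobs up to $H$. Let $\Lambda(H)$ be the expected number of arrivals by $H$. For
long-run statements we assume $\Lambda(H)/H\to\lambda$, and we define the
time-average budget and the mean response time (in the form given by Little's law) as
\[
\bar B=\limsup_{H\to\infty}\frac{B_\pi(H)}{H},
\qquad
\E[T]=\limsup_{H\to\infty}\frac{W_\pi(H)}{\Lambda(H)} .
\]

\medskip
\noindent\textbf{Our Results.}
In this model we determine the worst-case value of foresight up to an absolute
constant. The user names a target $(b,\tau)$ and a tolerance $\varepsilon>0$. If
any offline policy meets the target, then our online policy has
\[
\bar B\le(1+\varepsilon)\,b
\qquad\text{and}\qquad
\E[T]\le202\,\kappa\Big(1+\frac1\varepsilon\Big)\tau
\]
(Corollary~\ref{cor:main}). This follows from a bound that holds at every finite
time, on every price path (Theorem~\ref{thm:main}). The factor does not involve
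the range of prices, the length of outages, the speedup functions or the size
distributions. We know of no earlier guarantee of this kind for renting at
changing prices.

Conversely, for every $\kappa\ge1$ and $\varepsilon\le1/64$, there is an
environment in which every online policy with budget $(1+\varepsilon)b$ loses a
factor of at least $\kappa/(130\varepsilon)$ (Theorem~\ref{thm:lower}). So some
extra budget is necessary. For small $\varepsilon$, so is a restriction on
arrivals, which the fixed-price result of~\cite{rent} did not need.

Our policy lets each job bid for work at a price that rises with its age. The
idea of letting backlog or delay set a price threshold comes from
drift-plus-penalty control~\cite{neelybook}. We add a term that damps the bids
after many jobs have advanced at once, and a slope that falls as a job reveals
itself to be large. The comparison uses resource
augmentation~\cite{kp}, and the proof is a dual fitting in the style
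of~\cite{agk,gkp}.

\section{Results and Analysis}
\label{sec:analysis}

Our policy treats each type separately, so we describe it for one type and drop
the index $i$. We first say what it means to bid, and then choose the bids.

\begin{definition}[Bidding]
\label{def:bidding}
For a real number $\theta$, let
\[
\varphi(\theta,t)=\max_{k\in\{0\}\cup\mathcal K}\ \big(\theta s(k)-p(t)k\big).
\]
A job that \emph{bids} $\theta$ at time $t$ uses a maximizer $k$ of least speed.
We write $v(\theta,t)$ for this speed and call $\varphi(\theta,t)$ the
\emph{surplus} rate. The job spends money at rate
$\theta v(\theta,t)-\varphi(\theta,t)$.
\end{definition}

Let $\Fb(w)=\Prob(X>w)$, and let $\xi(u)=\inf\{x:\Prob(X\le x)\ge u\}$ be the
quantile function of $X$. Our estimate of the reciprocal size of a job that is
unfinished after $w$ units of work is
\[
g(w)=\E\Big[\frac1{\max\{X,\xi(1/2)\}}\ \Big|\ X>w\Big],
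\]
with $g(w)=0$ if $\Fb(w)=0$. The function $g$ is bounded, nonincreasing and
right-continuous.

\begin{definition}[Damped age bidding, $\bid$]
\label{def:policy}
The policy has parameters $\gamma,h>0$. Put
\[
\eta=\gamma h/\kappa,\qquad c(w)=\eta\,g(w)/22,\qquad \mu=\ell h .
\]
Let $t_0=0$, and cut time into \emph{slots} $(t_{n-1},t_n]$, $n\ge1$, over each
of which the arrival rate integrates to $\mu$.

The policy simulates \emph{phantom} jobs of infinite size. Phantom $n\ge1$ is
born at $t_n$. Its \emph{position} is the work it has completed, and its
\emph{age} in slot $m>n$ is $m-n$. Let $A_m(w)$ be the number of phantoms
$n\le m$ whose position at time $t_m$ is at most $w$. Let
\[
R_0(w)=0,\qquad R_m(w)=\max\{A_m(w),\,R_{m-1}(w)-1\}.
\]
During slot $m$, a phantom of age $a$ whose current position is $w$ bids
\begin{equation}
\label{eq:bid}
c(w)\,\big(2a-R_{m-1}(w)\big)^+ .
\end{equation}
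A real job that arrives in slot $n$ waits until $t_n$, and then copies the
allocation of phantom $n$ until it completes. Phantoms rent no real GPUs.
\end{definition}

Slots have length between $h/\kappa$ and $h$. The parameter $\gamma$ is the money
value of one unit of response time. The count $A_m(w)$ is the backlog of phantoms
at or behind $w$, and $R_m(w)$ is a fading memory of its peak. While the backlog is at
its peak, its oldest member bids $c(w)$ times its age to pass $w$. After the backlog
falls sharply, bids are held below this level for a while.

\begin{theorem}[$\bid$ competes with every offline policy]
\label{thm:main}
In the model of Section~\ref{sec:intro}, let $\pi$ be any offline policy, let
$\gamma,h,H>0$, and put
\[
U=B_\pi(H+h)+\gamma W_\pi(H+h)+2\gamma h\,\Lambda(H+h).
\]
Then $B_{\bid}(H)\le U$ and $W_{\bid}(H)\le200\kappa U/\gamma$.
\end{theorem}

\begin{corollary}[Renting on a budget]
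\label{cor:main}
Let $b,\tau,\varepsilon>0$, and suppose that some offline policy has
$\bar B\le b$ and $\E[T]\le\tau$. With $h=\tau/200$ and
$\gamma=\varepsilon b/(1.01\lambda\tau)$, the policy $\bid$ has
$\bar B\le(1+\varepsilon)b$ and $\E[T]\le202\kappa(1+1/\varepsilon)\tau$.
\end{corollary}

\begin{proof}
We have $\limsup_H U/H\le b+\gamma\lambda(\tau+2h)=(1+\varepsilon)b$. Divide the
two bounds of Theorem~\ref{thm:main} by $H$ and by $\Lambda(H)$, respectively. \qed
\end{proof}

\begin{theorem}[The order $\kappa/\varepsilon$ is optimal]
\label{thm:lower}
Let $\kappa\ge1$ and $0<\varepsilon\le1/64$. Consider one type of job, of size
$1$, with $1\in\mathcal K$, $s(1)=1$ and $s(k)\le k$. There are a random
environment with prices in $\{1,2,3\}$, an arrival process and numbers
$b,\tau>0$ with the following properties. Some offline policy has
$\bar B\le b$ and $\E[T]\le\tau$. Every online policy with
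$\bar B\le(1+\varepsilon)b$ has $\E[T]\ge\kappa\tau/(130\varepsilon)$, even if it
is randomized and knows the law of the environment.
\end{theorem}

\noindent\textbf{Outline of our proof:}
Section~\ref{sec:offline} bounds the offline cost from below, one job at a time.
Section~\ref{sec:online} writes the money spent by the phantoms as their bids
minus their surplus. Its main step, Lemma~\ref{lem:damping}, bounds the bids by
what a job with foresight would pay if it could choose the best of the future leading
bids. Section~\ref{sec:compare} uses these quantities as dual variables for the
offline problem. The error term in the dual bound is cancelled by the surplus,
which is why $B_\pi$ has coefficient $1$ in the bound on spending.
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

Until Section~\ref{sec:lower} we condition on the environment and fix one type.
We let $N$ be the least index with $t_N\ge H$, so that $t_N\le H+h$. Unmarked
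sums over $m$ or $n$ run from $1$ to $N$.

\subsection{The offline problem}
\label{sec:offline}

\begin{lemma}[Basic facts about bidding]
\label{lem:basic}
The maximum in Definition~\ref{def:bidding} is attained. As functions of
$\theta$, both $\varphi$ and $v$ are nondecreasing and vanish for $\theta\le0$,
and $v$ is left-continuous. Moreover $\varphi(\theta,t)\le\theta v(\theta,t)$.
\end{lemma}

\begin{proof}
If $p(t)=\infty$ or $\theta\le0$, the only maximizer is $k=0$. Otherwise, our
assumptions on $s$ confine the maximization to a compact set, uniformly over
bounded $\theta$. So a maximizer of least speed exists. If $k,k'$ are maximizers
for $\theta<\theta'$, adding the two optimality inequalities gives
$(\theta'-\theta)(s(k')-s(k))\ge0$. Hence $v$ is nondecreasing. If
$\theta_j\uparrow\theta$, any limit point of the chosen maximizers is a maximizer
for $\theta$, so $\lim_jv(\theta_j,t)\ge v(\theta,t)$. This gives left-continuity.
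The claims about $\varphi$ follow from $s\ge0$ and $p>0$. \qed
\end{proof}

Write $\varphi_m(\theta)=\int_{t_{m-1}}^{t_m}\varphi(\theta,t)\,dt$, which is
finite. For $1\le n\le N$ and $1\le L\le N-n+1$, let
\[
C_n(x,L)=\sup_{\theta\ge0}\Big(\theta x-\sum_{m=n}^{n+L-1}\varphi_m(\theta)\Big)\in[0,\infty].
\]
This will bound the cost of doing $x$ work in the $L$ slots that begin with slot
$n$. We also set $C_n(x,N-n+2)=0$, to represent leaving the job unfinished at
$t_N$. Define
\[
V_n(x)=\min_{1\le L\le N-n+2}\big(C_n(x,L)+\eta L\big),
\]
and let $L_n(x)$ be the least minimizer.

\begin{lemma}[Offline cost]
\label{lem:offline}
\begin{enumerate}
\item[(a)] $\mu\sum_n\E[V_n(X)]$ is at most the contribution of this type to $U$.
\item[(b)] $L_n(x)$ is nondecreasing in $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a job of size $x$ that arrives in slot $n\le N$. Suppose that $\pi$
completes it in slot $n+L-1\le N$. Integrating
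$p(t)k\ge\theta s(k)-\varphi(\theta,t)$ over its stay shows that $\pi$ spends at
least $C_n(x,L)$ on it. If the job is unfinished at $t_N$, the same holds
with $L=N-n+2$. In both cases the job is present during at least $L-2$ whole slots
before $t_N$, each of length at least $h/\kappa$. So $V_n(x)$ is at most the money
spent on the job by $t_N$, plus $\gamma$ times its time in the system up to $t_N$,
plus $2\gamma h$. Sum over the jobs and apply \eqref{eq:arrivals}.

(b) We use the submodularity argument of Topkis~\cite{topkis}. We claim that for
$x<x'$ and $L<L'$,
\begin{equation}
\label{eq:submod}
C_n(x,L)+C_n(x',L')\le C_n(x,L')+C_n(x',L).
\end{equation}
If $L'=N-n+2$, this says that $C_n(\cdot,L)$ is nondecreasing. Otherwise, let
$\theta$ and $\theta'$ be candidates in the two suprema on the left. If
$\theta\le\theta'$, use $\theta$ for $x$ and $\theta'$ for $x'$ on the right. The
total does not fall, because each $\varphi_m$ is nondecreasing. If
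$\theta>\theta'$, use $\theta'$ for $x$ and $\theta$ for $x'$. The total rises by
$(\theta-\theta')(x'-x)$. This proves \eqref{eq:submod}.

If $L_n(x)=L'>L=L_n(x')$, adding $\eta(L+L')$ to \eqref{eq:submod} shows that $L$
is also a minimizer for $x$. This contradicts the choice of $L_n(x)$. \qed
\end{proof}

\subsection{The online problem}
\label{sec:online}

We first check that the phantoms are well defined. Each $R_m(\cdot)$ is
nondecreasing and right-continuous. So the bid \eqref{eq:bid} is nonincreasing
and right-continuous in $w$. On a part of a slot with constant price,
Lemma~\ref{lem:basic} shows that a phantom's speed is a bounded, nonincreasing,
right-continuous function $u(w)$ of its position. The phantom takes time
$\int_{w_1}^{w_2}dw/u(w)$ to move from $w_1$ to $w_2$, and it rests if it is at a
zero of $u$.

At equal positions an older phantom bids at least as much as a younger one, so it
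is at least as fast. Hence \emph{a phantom never overtakes an older one}, and
the phantoms counted by $A_m(w)$ are the $A_m(w)$ youngest.

Fix a position $w\ge0$, and omit it from the notation. The phantoms that pass
$w$ in slot $m+1$ have ages $A_{m+1},\dots,A_m$, where the list is empty if
$A_{m+1}=A_m+1$. Their bids at $w$ are positive, since otherwise they could not
pass. These bids therefore add up to $cP_m$, where
\[
P_m=\sum_{a=A_{m+1}}^{A_m}(2a-R_m)\ \ge0 .
\]
Let $Y(x)$ be the total money, and $S(x)$ the total surplus, of all phantoms up
to time $t_N$, counting only moments at which their position is below $x$. Both
are bounded in $x$. Money plus surplus accrues at the bid times the speed. Changing
variables from time to position gives
\begin{equation}
\label{eq:account}
Y(x)+S(x)=\int_0^xc(w)\sum_{m=1}^{N-1}P_m(w)\,dw
\le\int_0^xc(w)\sum_mP_m(w)\,dw .
\end{equation}

Next define
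\[
G_m=(2A_m-R_m)^+\quad(1\le m\le N),\qquad G_{N+1}=0,
\]
\[
f_n=\min_{n\le m\le N+1}\big(G_m+9(m-n)\big).
\]
In units of $c$, the number $G_m$ is the bid that the oldest phantom in the
backlog would make at $w$. So $f_n$ is the lowest such bid from index $n$ onward,
after a charge for waiting. The next lemma is the reason for the damping. In
total, the bids at which phantoms pass $w$ barely exceed these best values in
hindsight.

\begin{lemma}[Damped bids match hindsight]
\label{lem:damping}
For every $w\ge0$,
\[
\text{(a)}\quad\sum_mP_m\le\sum_n(f_n+3),
\qquad\qquad
\text{(b)}\quad\sum_mA_m\le2\sum_nf_n .
\]
\end{lemma}

\begin{proof}
Let $D_m=R_m-A_m\ge0$. Note that $A_0=0$, $A_1=R_1=1$ and $A_{m+1}\le A_m+1$.

(a) We compare both sides with $\sum_m(R_m-3D_m)$. Fix $m\ge1$ and put
$\delta=A_m-A_{m+1}\ge-1$. Then
\[
P_m=(\delta+1)(A_m-D_m-\delta),\qquad D_{m+1}=(D_m+\delta-1)^+ .
\]
Let $\Psi_m=(A_m^2+D_m^2)/2$. Using $D_{m+1}^2\le(D_m+\delta-1)^2$ and expanding,
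\[
P_m+\Psi_{m+1}-\Psi_m\le A_m-2D_m-2\delta+\tfrac12\le R_m-3D_m+\tfrac52 .
\]
Since $\Psi_1=1/2$ and $\Psi_{N+1}\ge R_{N+1}^2/4$, summing gives
\begin{equation}
\label{eq:upper}
\sum_mP_m\le\sum_m(R_m-3D_m)-\tfrac14R_{N+1}^2+3N .
\end{equation}

Now define $J_{N+1}=R_{N+1}$ and, going backwards,
$J_n=\max\{D_n,J_{n+1}-4\}$. We claim that
\begin{equation}
\label{eq:J}
J_{n+1}^2-J_n^2\ \ge\ 2J_n(J_{n+1}-J_n)\ \ge\ 8J_n-12D_n .
\end{equation}
The first inequality always holds. The second is clear if $J_n=J_{n+1}-4$.
Otherwise $J_n=D_n$ and $J_{n+1}\ge D_{n+1}\ge D_n-2$. The middle term is then at
least $-4D_n=8J_n-12D_n$. Summing \eqref{eq:J} yields
$2\sum_nJ_n\le3\sum_nD_n+R_{N+1}^2/4$.

For $n\le m\le N+1$ we have $R_n\le R_m+(m-n)$ and $J_n\ge J_m-4(m-n)$. Also
$R_m-2J_m\le G_m$: for $m\le N$ this follows from $J_m\ge D_m$, and for $m=N+1$
the left side is negative. So $R_n-2J_n\le G_m+9(m-n)$ for all such $m$, which
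means that $R_n-2J_n\le f_n$. Therefore
\[
\sum_nf_n\ge\sum_n(R_n-3D_n)-\tfrac14R_{N+1}^2 .
\]
Together with \eqref{eq:upper}, this proves (a).

(b) If $D_m>0$, then $R_m-R_{m-1}=-1$. If $D_m=0$, then $R_m-R_{m-1}\le1$ and
$R_m=G_m$. Hence
\[
0\le R_N^2\le\sum_m2R_m(R_m-R_{m-1})
\le2\sum_{m:D_m=0}R_m-2\sum_{m:D_m>0}R_m .
\]
It follows that $\sum_mR_m\le2\sum_mG_m$. Since $2A_m\le G_m+R_m$, we obtain
$\sum_mA_m\le\frac32\sum_mG_m$.

The sequence $G_m$ rises by at most $3$ per step. Suppose that $G_m\ge z>0$, and
let $n=m-\lfloor z/12\rfloor$. Then $n\ge1$, because $z\le G_m\le A_m\le m$. For
$n\le m'\le m$ we have $G_{m'}\ge3z/4$, and for $m'>m$ we have $9(m'-n)\ge3z/4$.
So $f_n\ge3z/4$, which shows that
\[
\#\{m:G_m\ge z\}\le\#\{n:f_n\ge3z/4\}.
\]
Integrating over $z>0$ gives $\sum_mG_m\le\frac43\sum_nf_n$, and (b) follows. \qed
\end{proof}

The error term in our dual bound will be
\[
\sigma(w)=\sum_m\sum_{j\ge0}\varphi_m\big(c(w)\,(G_m(w)-3-2j)\big).
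\]
We control it by assigning each of its terms to a different phantom in the same slot.

\begin{lemma}[The surplus covers the error]
\label{lem:surplus}
For $0\le w<x$,
\[
\sigma(w)\le S(x)\qquad\text{and}\qquad\sigma(w)\le c(w)\,w\sum_mA_m(w).
\]
\end{lemma}

\begin{proof}
Only terms with $\theta:=c\,(G_m-3-2j)>0$ contribute. For such a term let
$a=A_m-1-j$. Since $R_{m-1}\le R_m+1$,
\[
2a-R_{m-1}\ge G_m-3-2j>0 .
\]
Thus $1\le a\le A_m-1$. Phantom $m-a$ is counted by $A_m$, so its position is at
most $w$ throughout slot $m$. Bids are nonincreasing in position, so it bids at
least $c\,(2a-R_{m-1})\ge\theta$ throughout the slot. Its surplus in the slot is
therefore at least $\varphi_m(\theta)$. Different values of $j$ give different
phantoms, and the first bound follows.

For the second bound, $R_{m-1}\ge A_{m-1}\ge A_m-1\ge a$ gives $\theta\le ca$. By
Lemma~\ref{lem:basic}, $\varphi_m(\theta)$ is at most $ca$ times the work that
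phantom $m-a$ does in slot $m$. Now fix a phantom, and let $r$ be the number of
indices $m\le N$ at which it is counted by $A_m$. In every slot in which a term
is assigned to it, its age is at most $r$. Its work in all these slots together is at
most $w$. So its terms add up to at most $crw$. The numbers $r$ add up to
$\sum_mA_m$ over all phantoms. \qed
\end{proof}

\subsection{Comparing online with offline}
\label{sec:compare}

We can now compare the bids at any position $w$ with the offline cost of any size $x$.

\begin{lemma}[Dual bounds]
\label{lem:dual}
Let $w\ge0$ and $x>0$, and abbreviate $L_n=L_n(x)$ and $C_n=C_n(x,L_n)$. With
$c$, $f_n$ and $\sigma$ evaluated at $w$,
\begin{align}
c\sum_n(f_n+3)&\le\sum_n\Big(\frac{C_n}x+11cL_n\Big)+\frac{\sigma}x,
\label{eq:dual1}\\
c\sum_nf_n&\le\sum_n\Big(\frac{C_n}x+43cL_n\Big)+\frac{\sigma}{17x}.
\label{eq:dual2}
\end{align}
\end{lemma}

\begin{proof}
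Let $\theta_n=c\,(f_n+3-11L_n)$. For $0\le j\le L_n-1$, the bound
$f_n\le G_{n+j}+9j$ gives
\begin{equation}
\label{eq:feasible}
\theta_n\le c\,(G_{n+j}-3-2j).
\end{equation}
We claim that
\begin{equation}
\label{eq:onejob}
\theta_nx\le C_n+\sum_{j=0}^{N-n}\varphi_{n+j}\big(c\,(G_{n+j}-3-2j)\big).
\end{equation}
This is trivial if $\theta_n\le0$. That case includes $L_n=N-n+2$, by
\eqref{eq:feasible} with $n+j=N+1$. Otherwise, use $\theta_n$ in the supremum that
defines $C_n$, and apply \eqref{eq:feasible}. Summing \eqref{eq:onejob} over $n$
proves \eqref{eq:dual1}.

For \eqref{eq:dual2}, take $\theta_n=c\,(f_n-43L_n)$. Then \eqref{eq:feasible} and
\eqref{eq:onejob} hold with $35+34j$ in place of $3+2j$. Since $\varphi_m$ is
nondecreasing,
\[
\varphi_m\big(c\,(G_m-35-34j)\big)
\le\frac1{17}\sum_{j'=17j}^{17j+16}\varphi_m\big(c\,(G_m-3-2j')\big).
\]
So the error terms now add up to at most $\sigma/17$. \qed
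\end{proof}

It remains to choose the size $x$ with which each position $w$ is compared. We
match the units of work done online, sorted by position, with the units of work
done offline, sorted by the size of their job.

\begin{lemma}[Matching positions with sizes]
\label{lem:matching}
Let $I=\{w>0:\Fb(w)>0\}$. There is a nondecreasing function $y$ on $I$, with
$y(w)>w$, such that for every measurable function $r\ge0$,
\begin{equation}
\label{eq:match1}
\int_I\Fb(w)\frac{r(y(w))}{y(w)}\,dw=\E[r(X)].
\end{equation}
If $r$ is also nondecreasing, then
\begin{equation}
\label{eq:match2}
\int_I\Fb(w)\,g(w)\,r(y(w))\,dw\le2\,\E[r(X)].
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha(w)=\E[\min\{X,w\}]=\int_0^w\Fb$ and $\beta(x)=\E[X;\,X\le x]$. Define
$y(w)=\inf\{x:\beta(x)\ge\alpha(w)\}$. The map $\alpha$ carries the measure
$\Fb(w)\,dw$ on $I$ to Lebesgue measure on $(0,\E[X])$. The generalized inverse of
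$\beta$ carries the latter to $x\,\Prob(X\in dx)$. This proves \eqref{eq:match1}.
We have $y(w)>x$ exactly when $\alpha(w)>\beta(x)$. In particular $y(w)>w$,
because $\alpha(w)-\beta(w)=w\Fb(w)>0$.

By linearity and monotone limits, it suffices to prove \eqref{eq:match2} when $r$
is the indicator of $(x,\infty)$ with $x\ge0$. Choose $z\in[0,x]$ with
$\alpha(z)=\beta(x)$. Then $y(w)>x$ implies $w>z$. Since
$\Fb(w)g(w)\le\E[1/X;\,X>w]$, the left side of \eqref{eq:match2} is at most
\[
\E\Big[\frac{(X-z)^+}X\Big]\le\Fb(x)+\E\Big[\frac{(X-z)^+}X;\ X\le x\Big].
\]
The equation $\alpha(z)=\beta(x)$ rearranges to
$\E[(X-z)^+;\,X\le x]=z\Fb(x)$. If $z>0$, the last term above is therefore at most
$\Fb(x)$. If $z=0$, then $\Prob(X\le x)=0$ and the term vanishes. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Put $V=\mu\sum_n\E[V_n(X)]$. We show that, up to time $t_N$, the jobs of our type
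spend at most $V$ in expectation, and accumulate expected response time at most
$200\kappa V/\gamma$. The theorem then follows from Lemma~\ref{lem:offline}(a) by
summing over types and averaging over the environment.

\smallskip
\noindent\emph{Money.}
The phantoms depend only on the environment. So by \eqref{eq:arrivals}, the real
jobs spend $\mu\E[Y(X)]$ in expectation. By \eqref{eq:account} and
Lemma~\ref{lem:damping}(a),
\[
\E[Y(X)]+\E[S(X)]\le\int_I\Fb(w)\,c(w)\sum_n\big(f_n(w)+3\big)\,dw .
\]
Apply \eqref{eq:dual1} with $x=y(w)$, and use $\sigma(w)\le S(y(w))$ from
Lemma~\ref{lem:surplus}. Integrate the terms in $C_n$ and $S$ with
\eqref{eq:match1}. Integrate the terms in $L_n$ with \eqref{eq:match2}, which
applies by Lemma~\ref{lem:offline}(b). Since $11c=\eta g/2$, we obtain
\[
\E[Y(X)]+\E[S(X)]\le\sum_n\E\big[C_n(X,L_n(X))+\eta L_n(X)\big]+\E[S(X)].
\]
The surplus is finite and cancels, leaving $\mu\E[Y(X)]\le V$.

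\smallskip
\noindent\emph{Response time.}
Let $A_m(x-)$ be the number of phantoms whose position at $t_m$ is below $x$. A
job of size $x$ that is present in slot $m+1$ either arrived in that slot or
follows one of these phantoms. So the expected accumulated response time is at most
\begin{equation}
\label{eq:wait}
h\mu\,\E\Big[N+\sum_mA_m(X-)\Big]
=h\mu\int_0^1\Big(N+\sum_mA_m(\xi(u)-)\Big)du .
\end{equation}
Fix $u\in(0,1)$ and let $x=\xi((1+u)/2)$. Take $0\le w<\xi(u)$ so close to $\xi(u)$
that $A_m(w)=A_m(\xi(u)-)$ for all $m\le N$. Then $w<x$, $\Fb(w)>1-u$ and
$\Fb(x)\le(1-u)/2$. Hence $\Prob(X\le x\mid X>w)\ge1/2$. As $x\ge\xi(1/2)$, this
gives $g(w)\ge1/(2x)$, that is, $x\,c(w)\ge\eta/44$.

Divide \eqref{eq:dual2} by $c(w)$. By Lemma~\ref{lem:damping}(b) and the second
bound of Lemma~\ref{lem:surplus},
\[
\frac12\sum_mA_m(w)\le\sum_n\Big(\frac{44C_n}{\eta}+43L_n\Big)+\frac1{17}\sum_mA_m(w).
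\]
Each term in parentheses is at most $44V_n(x)/\eta-1$. Since
$\frac12-\frac1{17}=\frac{15}{34}$ and $44\cdot\frac{34}{15}<100$, we get
\[
N+\sum_mA_m(w)\le\frac{100}\eta\sum_nV_n(x).
\]
Finally, $\int_0^1V_n(\xi((1+u)/2))\,du\le2\E[V_n(X)]$. So \eqref{eq:wait} is at
most $200hV/\eta=200\kappa V/\gamma$. \qed
\end{proof}

\subsection{The lower bound}
\label{sec:lower}

We use a price whose expected fall per unit time is small. An online policy can
then save money only in proportion to the time that its jobs wait, as
in~\cite[Theorem~2]{bhuyan1}. An offline policy waits only just before a fall. We
raise the arrival rate in the state where the price is most volatile.

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $d\ge16$ be an integer and put $q=16\varepsilon/(\kappa d)$, so that
$\kappa q\le\varepsilon$. The price on $[j,j+1)$ is $p_j$, where $(p_j)$ is a
stationary Markov chain with these transitions:
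\begin{itemize}
\item from $1$ it moves to $2$;
\item from $2$ it moves to $1$ or to $3$ with probability $\kappa q$ each, and otherwise stays;
\item from $3$ it moves to $2$ with probability $q$, and otherwise stays.
\end{itemize}
Given the prices, arrivals are Poisson, with rate $\kappa$ at price $2$ and rate $1$
at the other prices. The stationary law is proportional to $(\kappa q,1,\kappa)$.
So the fractions of jobs that arrive at prices $1,2,3$ are $(q,1,1)/(2+q)$. Let
$\bar p\le3$ be the mean price seen by an arrival.

\smallskip
\noindent\emph{Offline.}
A job waits if it arrives at price $2$ and the next change of price is a fall to
$1$ within $d$ steps. It then runs on one GPU during the unit interval with price
$1$, and so saves $1$. Every other job runs at once on one GPU. The fraction of
jobs that wait is
\[
\frac{1-(1-2\kappa q)^d}{2(2+q)}\in[5\varepsilon,8\varepsilon].
\]
Indeed $2\kappa qd=32\varepsilon\le1/2$, so the numerator lies between
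$24\varepsilon$ and $32\varepsilon$. A job that runs at once pays at most its arrival
price, plus $1$ if the price rises at the next step. The fraction of jobs that
see such a rise is $(q+\kappa q)/(2+q)\le\varepsilon$. This policy therefore meets
the target
\[
b=\lambda(\bar p-4\varepsilon),\qquad\tau=1+8\varepsilon d .
\]

\smallskip
\noindent\emph{Online.}
We may assume $\E[T]<\infty$. Let $Z_j\le Q(j)$ be the unfinished work at time $j$,
and let $a_j$ be the number of arrivals in $[j,j+1)$. Since $s(k)\le k$, the money
spent by an integer time $H$ is at least
\[
\sum_{j=0}^{H-1}p_j(Z_j+a_j-Z_{j+1})
=\sum_{j=0}^{H-1}p_ja_j+\sum_{j=1}^{H-1}(p_j-p_{j-1})Z_j-p_{H-1}Z_H .
\]
For an online policy $\pi$, the history before time $j$, including the random
choices of $\pi$, determines $Z_j$ almost surely. Given that history,
$p_j-p_{j-1}$ has mean at least $-q$. A job present at time $j$ either was present
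throughout $[j-1,j]$ or arrived in that interval, so
$\E[Q(j)]\le W_\pi(j)-W_\pi(j-1)+\lambda$. Taking expectations,
\[
B_\pi(H)\ge\lambda\bar pH-q\big(W_\pi(H)+\lambda H\big)-3\,\E[Q(H)].
\]
Since $W_\pi(H)=O(H)$, the same bound on $\E[Q(j)]$ shows that $\E[Q(H)]/H\to0$
along a subsequence. Hence $\bar B\ge\lambda\big(\bar p-q(\E[T]+1)\big)$.

On the other hand, $\bar B\le(1+\varepsilon)b\le\lambda(\bar p-\varepsilon)$. So
$\E[T]\ge\varepsilon/q-1=\kappa d/16-1$. The ratio of this bound to $\tau$ tends to
$\kappa/(128\varepsilon)$ as $d\to\infty$. A large enough $d$ proves the theorem. \qed
\end{proof}

\section{Conclusion}

At a fixed price, foresight is worth nothing to a user who rents GPUs on a
time-average budget~\cite{rent}. We have shown that its value remains bounded
under arbitrary prices, provided that resizing is free and arrival rates stay in
a band of ratio $\kappa$. For small $\varepsilon$, an online user with a fraction
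$\varepsilon$ more money loses a worst-case factor of $\Theta(\kappa/\varepsilon)$
in mean response time, without knowing job sizes or having any model of the price.
The constants in our upper and lower bounds are far apart, and our policy must be
given a feasible target $\tau$. Finding the best constant, and allowing for the
cost of resizing a job, remain open.

\end{document}
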